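\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\SW}{\text{\normalfont SW}}
\newcommand{\opt}{\text{\normalfont OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\allowdisplaybreaks

\begin{document}

\title{\bf Schelling Games with Linear-Size Types\\ Have Equilibria on Almost All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a modified Schelling game, agents of $k$ types occupy the nodes of a graph. The utility of an agent is the number of her neighbors of the same type, divided by the size of her neighborhood with herself counted. Kanellopoulos, Kyropoulou and Voudouris asked whether such games have equilibria when $k\geq 2$. We show that they do on almost all graphs, provided that every type occupies a constant fraction of the nodes. More precisely, for constants $p\in(0,1)$ and $\gamma,\delta>0$, the random graph $\GG(N,p)$ has the following property with high probability: \emph{every} game on it with at least two types and at least $\gamma N$ agents per type has an exact pure equilibrium, however many nodes are empty. This equilibrium withstands jumps, swaps, and all joint moves of up to $N^{1/2-\delta}$ agents, under both the modified and the original utility function. For the balanced games among these, the price of stability under the modified utility is $1+O(N^{-3/5})$. The proof builds a large family of assignments that share the same small defect, and shows that resampling a few edges repairs one of them.
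\end{abstract}

\section{Introduction}\label{sec:intro}

Schelling \cite{S69,S71} proposed a model of residential segregation in which agents of two types live on the nodes of a graph and relocate when too few of their neighbors are like them. \emph{Schelling games} \cite{CLM18,EGISV19,AEGV20} replace his random relocations by strategic ones. Each agent tries to maximize the fraction of her neighbors who share her type, either by jumping to an empty node or by swapping with another agent. Kanellopoulos, Kyropoulou and Voudouris \cite{KKV21} introduced \emph{modified} Schelling games, in which an agent also counts herself in the denominator of this fraction, and therefore prefers many friends to few.

The predictions of these models concern pure equilibria, but little is known about when equilibria exist. Modified games with one type have a potential function. With two types they need not have one, and Kanellopoulos et al.\ single out existence for $k\geq 2$ as their main open question. Under the original utility function, equilibria can fail to exist, and deciding their existence is NP-hard \cite{EGISV19,AEGV20,KBFN22}. The known positive results for several types need special topologies, and the negative ones rely on designed gadgets. Neither tells us whether a typical graph admits an equilibrium.

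The difficulty is that the utilities are ratios whose denominators differ from node to node. On a random graph the denominators are close to each other, so one can linearize the utilities and maximize a potential. However, the linearization error is of the same order as the effect of a single neighbor, and one agent who is nearly indifferent can then destroy the equilibrium. We will find an assignment in which no agent is nearly indifferent about any jump.

\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
Topology & Agents & Utility & Equilibria\\
\midrule
any graph & $k=1$ & modified & exist for jumps \cite{KKV21}\\
trees & $k\geq2$ & original & may not exist \cite{EGISV19,AEGV20}\\
$\GG(N,1/2)$ & two equal types, no empty node & both & exist for swaps (from \cite{MSS24})\\
$\GG(N,p)$ & $k\geq 2$, each type at least $\gamma N$ & both & $N^{1/2-\delta}$-strong exist (Theorem~\ref{thm:main})\\
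\bottomrule
\end{tabular}
\caption{Existence of equilibria. Here $p,\gamma,\delta$ are constants, and the last two rows hold with high probability. The third row relies on a hypothesis that was checked numerically.}
\label{tab:results}
\end{table}

\subsection*{Our setting and contribution}

We consider games on the random graph $\GG(N,p)$ with constant $p$; the case $p=1/2$ is the uniform distribution over all graphs on $N$ nodes. There are $k\geq2$ types, each with at least $\gamma N$ agents for a constant $\gamma>0$. The types may have different sizes, and there is no further restriction on the number of empty nodes.

Our main result (Theorem~\ref{thm:main}) is that, with high probability, all these games have equilibria simultaneously. For every constant $\delta>0$, the equilibrium can be chosen so that no coalition of at most $N^{1/2-\delta}$ agents has a move that benefits all its members. The same assignment works for the modified and the original utility function. In this range of parameters, the theorem thus answers the existence question for the games of \cite{KKV21}, and for the jump and swap games of \cite{EGISV19,AEGV20} with strategic agents. If the game is also balanced, some equilibrium is within $N^{2/5}$ of the optimal modified social welfare (Theorem~\ref{thm:pos}). Table~\ref{tab:results} compares the existence results. We do not decide whether modified games have equilibria on every graph.

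The proof has three steps. First, we maximize a linearized potential plus an auxiliary Gaussian perturbation, and show that the maximizer is correlated with the perturbation in every direction. Second, we move to a nearby approximate local optimum of the unperturbed potential. It has few nearly indifferent nodes, and it retains the correlation because there are few assignments of high potential. Third, we resample a small fraction of the edges. We couple the new edges with the perturbation so that the correlation pushes every nearly indifferent node in a direction of our choice, while the graph remains distributed as $\GG(N,p)$.

\subsection*{Related work}

Chauhan et al.\ \cite{CLM18} and Echzell et al.\ \cite{E19} studied the convergence of improving moves, and obtained potential functions for swap games on regular graphs. Bil\`o et al.\ \cite{BBLM22} extended this to almost regular graphs. Elkind et al.\ \cite{EGISV19} showed that jump equilibria exist on stars and on graphs of maximum degree two, but not on all trees. Agarwal et al.\ \cite{AEGV20} gave trees without swap equilibria, and Kreisel et al.\ \cite{KBFN22} proved that deciding existence is NP-hard for both kinds of move. These results concern the original utility function. For balanced modified games, Kanellopoulos et al.\ \cite{KKV21} showed that the price of anarchy is $2k$, and that the price of stability is at least $4/3$ when $k=2$.

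The closest work on random graphs concerns friendly bisections, in which nodes have more neighbors on their own side than across. Ferber et al.\ \cite{FKNSS22} found such bisections of $\GG(N,1/2)$ with $o(N)$ exceptional nodes, and Dandi et al.\ \cite{DGZ23} determined the largest possible margin in that setting. Minzer et al.\ \cite{MSS24} obtained the optimal margin, which is of order $\sqrt N$, at every node. Their theorem yields a swap equilibrium for two equal types that fill the graph. The last two papers use the second moment method, together with numerical checks specific to bisections. Our margin is smaller, but our argument needs no moment computation. This lets us treat several types of unequal sizes, and empty nodes, which have to be unattractive to all types at once.

Several of our ideas come from the study of spin glasses. Lemma~\ref{lem:rotations} is a version of the stability argument of Palmer and Pond \cite{PP79} for the scarcity of small local fields. The exponent in Lemma~\ref{lem:count} corresponds to the low-temperature entropy predicted by Thouless et al.\ \cite{TAP77}. Chatterjee \cite{C09} and Ding et al.\ \cite{DEZ15} used random perturbations to produce many near-optimal states. The use of convexity at a generic parameter in Lemma~\ref{lem:response} is standard in that area \cite{GG98}. The use of concentration to amplify a very small probability, as in Lemma~\ref{lem:class}, follows Frieze \cite{F90}.

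\section{Preliminaries}\label{sec:prelim}

A game consists of a graph $G$ on the node set $V=[N]$, called the \emph{topology}, and $n\leq N$ agents, of whom $n_\ell$ have type $\ell\in[k]$. An \emph{assignment} $\vv=(v_i)_{i\in[n]}$ places the agents on distinct nodes. Let $x(v)$ be the number of agents adjacent to node $v$, and let $x_\ell(v)$ be the number of those of type $\ell$. The \emph{modified utility} of an agent $i$ of type $\ell$ is
\[
u_i(\vv)=\frac{x_\ell(v_i)}{1+x(v_i)}.
\]
Her \emph{original utility} is $x_\ell(v_i)/x(v_i)$, or $0$ if $x(v_i)=0$.

A \emph{deviation} of a nonempty coalition $X$ of agents is an assignment that agrees with $\vv$ outside $X$. The members of $X$ may thus take empty nodes or each other's nodes. We call $\vv$ a \emph{$q$-strong equilibrium} if no coalition of at most $q$ agents has a deviation that strictly increases the utility of all its members. The equilibria of \cite{KKV21} are the $1$-strong ones, and a $2$-strong equilibrium is also stable against swaps. The \emph{social welfare} $\SW(\vv)$ is the total modified utility, and $\opt$ is its maximum. The \emph{price of stability} is the ratio of $\opt$ to the largest social welfare of a $1$-strong equilibrium. A game is \emph{balanced} if all $n_\ell$ are equal.

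\paragraph{Conventions.}
From now on $G\sim\GG(N,p)$, $k\geq2$, and $n_\ell\geq\gamma N$ for all $\ell\in[k]$; in particular $k\leq1/\gamma$. We fix a constant $\eta\in(0,1/200]$ and set
\[
t=N^{\eta},\qquad F=\frac{\sqrt N}{t^{20}},\qquad K=\frac{\sqrt N}{t^{21}},\qquad r=\left\lceil\frac{N}{t^{41}}\right\rceil .
\]
Here $F$ will be the strength of the perturbation, $K$ the order of the margin, and $r$ the order of the number of nodes to be repaired. Both $r/K^2$ and $F^2/r$ are of order $t$.

We assume that $N$ is large. All asymptotic estimates depend only on $p,\gamma,\eta$, and $C$ denotes a large constant that may change between proofs. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $N^{-\omega(1)}$. Polynomially many such events hold together w.o.p. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Frobenius norm.

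\paragraph{Labelings and the linearized potential.}
The \emph{labels} are the types $1,\dots,k$ and, if $n_0=N-n$ is positive, the label $0$ for empty nodes. A \emph{labeling} $\sigma$ gives each label $a$ to exactly $n_a$ nodes. It describes an assignment up to the names of the agents, and we write $x(v|\sigma)$ when the labeling has to be specified. Let $\dist(\sigma,\sigma')$ be the number of nodes on which two labelings differ.

Let $\alpha_\ell=n_\ell/n\in[\gamma,1-\gamma]$ and $d=k-1$. Put $s_0=0$ and $s_\ell=e_\ell/\sqrt{\alpha_\ell}-(\sqrt{\alpha_j})_{j\in[k]}$, where $e_\ell$ is the $\ell$-th unit vector. These vectors lie in the hyperplane orthogonal to $(\sqrt{\alpha_j})_j$, which we identify with $\R^d$. For types $\ell$ and $j$,
\begin{equation}\label{eq:spins}
\ip{s_\ell}{s_j}=\frac{\mathbf 1[\ell=j]}{\alpha_\ell}-1,\qquad
\sum_\ell\alpha_\ell s_\ell=0,\qquad
\sum_\ell\alpha_\ell s_\ell s_\ell^{\top}=I .
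\end{equation}
In particular, $\gamma\leq|s_a-s_b|^2\leq2/\gamma$ for distinct labels $a,b$. Let $J_{uv}=\mathbf 1[uv\in G]-p$ for $u\neq v$, and $J_{vv}=0$. The \emph{potential} of $\sigma$ and its \emph{field} at $v$ are
\[
\Phi(\sigma)=\sum_{u<v}J_{uv}\ip{s_{\sigma(u)}}{s_{\sigma(v)}},\qquad
h_\sigma(v)=\sum_uJ_{uv}s_{\sigma(u)} .
\]
Since $\sum_us_{\sigma(u)}=0$, we have
\begin{equation}\label{eq:field}
\ip{s_\ell}{h_\sigma(v)}=\frac{x_\ell(v)}{\alpha_\ell}-x(v)+O(1).
\end{equation}

\paragraph{Tools.}
We use the inequalities of Hoeffding, Bernstein, McDiarmid and Khintchine, the Berry--Esseen theorem, and Gaussian concentration for Lipschitz functions; see \cite{V18}. We also use the following facts.
\begin{itemize}
\item[(T1)] W.o.p., $\|J\|=O(\sqrt N)$, and hence $\E\|J\|^2=O(N)$ \cite{V18}.
\item[(T2)] Suppose that a family of maps $V\to\{0,\dots,k\}$ has more than $((k+1)^2N)^{j}$ members. Then there are $j$ nodes, with two distinct labels for each, such that all $2^j$ resulting patterns are restrictions of members of the family \cite{N89}.
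\item[(T3)] Let $f:\{\pm1\}^m\to\R$, let $y$ be uniform, and let $y^j$ be $y$ with coordinate $j$ flipped. Then $\E|f-\E f|\leq C_0\,\E\big(\sum_j(f(y)-f(y^j))^2\big)^{1/2}$ for an absolute constant $C_0$ \cite{BL08}.
\item[(T4)] A binomial variable with success probability $p$ can be coupled with a Gaussian of the same mean and variance so that their expected distance is $O(1)$ \cite{G10}.
\end{itemize}

\section{Existence of Equilibria}\label{sec:existence}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$ and $\gamma,\delta>0$. With probability $1-N^{-\omega(1)}$, the graph $G\sim\GG(N,p)$ has the following property. Every game on $G$ with $k\geq2$ types and at least $\gamma N$ agents per type admits an assignment that is an $N^{1/2-\delta}$-strong equilibrium under both the modified and the original utility function.
\end{theorem}

The theorem will follow from a sequence of lemmas, throughout which the numbers $n_1,\dots,n_k$ are fixed.

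\subsection{Labelings with a Margin}

We say that a map $h:V\to\R^d$ \emph{supports $\sigma$ with margin $\kappa$} if there are real \emph{prices} $\mu_a$, one for each label, such that
\begin{equation}\label{eq:margin}
\ip{s_{\sigma(v)}}{h(v)}-\mu_{\sigma(v)}\ \geq\ \ip{s_b}{h(v)}-\mu_b+\kappa
\qquad\text{for all nodes $v$ and labels $b\neq\sigma(v)$.}
\end{equation}
We first show that such a margin absorbs the linearization error, as long as the denominators are under control.

\begin{lemma}\label{lem:margin}
Suppose that $\|J\|=O(\sqrt N)$, that $h_\sigma$ supports $\sigma$ with margin $\gamma K/4$, and that $|x(v|\sigma)-pn|\leq2N/t^{22}$ for all $v$. If $q=o(K)$, then $\sigma$ describes a $q$-strong equilibrium under both utility functions.
\end{lemma}

\begin{proof}
Since $\sum_v|h_\sigma(v)|^2=O(\|J\|^2N)=O(N^2)$, every type $\ell$ occupies a node with $|h_\sigma(v)|=O(\sqrt N)$. At this node, \eqref{eq:margin} gives $\mu_\ell-\mu_b\leq O(\sqrt N)$ for every label $b$. If there is an empty node, then averaging \eqref{eq:margin} at that node with weights $\alpha_b$ gives $\mu_0\leq\sum_\ell\alpha_\ell\mu_\ell$. Hence any two prices differ by $O(\sqrt N)$.

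With all counts taken in $\sigma$, define $y_0(v)=0$ and
\[
y_\ell(v)=\frac{pn}{\alpha_\ell}\cdot\frac{x_\ell(v)}{x(v)}-pn=\frac{pn}{x(v)}\ip{s_\ell}{h_\sigma(v)}+O(1),
\]
where the second equality is \eqref{eq:field}. We have $pn/x(v)=1+O(t^{-22})$ and $\sqrt N/t^{22}=o(K)$. So, for $a=\sigma(v)$ and $b\neq a$,
\begin{equation}\label{eq:true-margin}
y_a(v)-y_b(v)\geq\frac{pn}{x(v)}\Big(\mu_a-\mu_b+\frac{\gamma K}4\Big)-O(1)\geq\mu_a-\mu_b+\frac{\gamma K}5 .
\end{equation}

Let $\vv$ be an assignment with labeling $\sigma$, and let $\vv'$ be a deviation of a coalition $X$ of at most $q$ agents. Let $\sigma'$ be the labeling of $\vv'$, and let $D=\dist(\sigma,\sigma')\leq2q$. If $D=0$, the total utility of $X$ does not change. Suppose that $D\geq1$, and write $\ell(i)$ for the type of agent $i$. We sum \eqref{eq:true-margin} with $b=\sigma'(v)$ over the nodes whose label changes. The prices cancel, because both labelings use each label equally often, and so
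\[
\sum_{i\in X}\big(y_{\ell(i)}(v_i')-y_{\ell(i)}(v_i)\big)=\sum_v\big(y_{\sigma'(v)}(v)-y_{\sigma(v)}(v)\big)\leq-\frac{\gamma KD}5 .
\]
The deviation changes each count by at most $D$. Therefore, in either assignment and under either utility function, an agent of type $\ell$ at node $v$ has utility $x_\ell(v)/x(v)+O(D/N)$. It follows that
\[
\sum_{i\in X}\frac{pn}{\alpha_{\ell(i)}}\big(u_i(\vv')-u_i(\vv)\big)\leq-\frac{\gamma KD}5+O(qD)<0,
\]
so some member of $X$ loses.
\end{proof}

\subsection{Labelings of High Potential}

For a fixed function $\Psi$ on labelings, let $\calN_\Psi(\Delta)$ be the set of labelings at which $\Phi+\Psi$ is within $\Delta$ of its maximum. The estimates of this subsection are uniform in $\Psi$.

\begin{lemma}\label{lem:count}
For every $\Psi$ and $\Delta\geq N$, w.o.p.\ $\log|\calN_\Psi(\Delta)|=O(\Delta^{2/3}\log N)$.
\end{lemma}

\begin{proof}
Let $m=\lceil C\Delta^{2/3}\rceil$, and suppose that $|\calN_\Psi(\Delta)|>((k+1)^2N)^{(k+1)^2m}$. By (T2) and the pigeonhole principle, there are a set $B$ of $m$ nodes and labels $a\neq b$ such that every pattern in $\{a,b\}^B$ extends to a member of $\calN_\Psi(\Delta)$. We show that this has probability $e^{-\Omega(m^2)}$ for fixed $B,a,b$. Since $m\geq N^{2/3}$, a union bound over the at most $(k+1)^2N^m$ choices then proves the lemma.

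Condition on the status of all pairs that are not inside $B$. Encode the patterns by $y\in\{\pm1\}^B$, so that node $u$ receives the vector $\frac12(s_a+s_b)+\frac12y_u(s_a-s_b)$. The largest value of $\Phi+\Psi$ over the labelings with pattern $y$ has the form $Q_J(y)+\rho(y)$. Here $Q_J(y)$ is the contribution to $\Phi$ of the pairs inside $B$, and $\rho$ does not depend on these pairs. Call a graph on $B$ \emph{flat} if the values of $Q_J+\rho$ lie in an interval of length $\Delta$. It suffices to bound the probability that $G[B]$ is flat.

Consider two flat graphs, with matrices $J$ and $J'$, and let $D=J-J'$. The values of $Q_J-Q_{J'}$ lie in an interval of length $2\Delta$. Averaging the values at $y$ and $-y$ removes the linear terms and leaves a constant plus $\frac18|s_a-s_b|^2y^\top Dy$. As $y^\top Dy$ has mean zero, we get $|y^\top Dy|=O(\Delta)$ on $\{\pm1\}^B$. By multilinearity the same holds on $[-1,1]^B$, and by polarization $|y^\top Dy'|=O(\Delta)$ for all $y,y'\in\{\pm1\}^B$.

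The entries of $D$ lie in $\{0,\pm1\}$. If row $u$ has $d_u$ nonzero entries, Khintchine's inequality gives
\[
O(\Delta)\geq\E_{y'}\sum_{u\in B}|(Dy')_u|\geq\sum_{u\in B}\sqrt{d_u/2}\geq\frac{1}{\sqrt{2m}}\sum_{u\in B}d_u .
\]
So any two flat graphs differ in $O(\Delta\sqrt m)$ pairs, which is at most $\frac12\min\{p,1-p\}\binom m2$ if $C$ is large. By Hoeffding's inequality, $G[B]$ is this close to a given flat graph with probability $e^{-\Omega(m^2)}$.
\end{proof}

Since these labelings are few, they cannot adapt much to the edges of a single node, or to independent noise. Let $\Xi=(\Xi_v)_{v\in V}$ consist of independent standard Gaussian vectors in $\R^d$, independent of $G$. We measure the correlation of a labeling with $\Xi$ by the $d\times d$ matrix
\[
Z(\sigma)=\sum_v\Xi_v\,s_{\sigma(v)}^\top .
\]

\begin{lemma}\label{lem:adapt}
For every fixed $\Psi$ and $\Delta\geq N$, w.o.p.\ the following hold for all nodes $v$ and all $\sigma,\sigma'\in\calN_\Psi(\Delta)$:
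\begin{itemize}
\item[(a)] $|x(v|\sigma)-pn|=O(\Delta^{1/3}\sqrt N\log N)$;
\item[(b)] both $|x(v|\sigma)-x(v|\sigma')|$ and $\|Z(\sigma)-Z(\sigma')\|$ are $O\big(\Delta^{1/3}\sqrt{\dist(\sigma,\sigma')}\log N\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $v$, and obtain $\Phi^v$ from $\Phi$ by deleting the terms that involve $v$. Then $|\Phi-\Phi^v|\leq CN/2$. Let $\calN^v$ be the set of labelings at which $\Phi^v+\Psi$ is within $\Delta+CN$ of its maximum. This set is independent of $\Xi$ and of the edges at $v$, and
\[
\calN_\Psi(\Delta)\subseteq\calN^v\subseteq\calN_\Psi(\Delta+2CN).
\]
By Lemma~\ref{lem:count}, w.o.p.\ $\log|\calN^v|=O(\Delta^{2/3}\log N)$. Condition on such a set $\calN^v$. For fixed $\sigma,\sigma'$, each of the stated bounds fails with probability $\exp(-\Omega(\Delta^{2/3}\log^2N))$, by Hoeffding's inequality and the Gaussian tail bound. A union bound over the pairs in $\calN^v$ completes the proof.
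\end{proof}

\subsection{Random Perturbations}

For a $d\times d$ matrix $\Lambda$, define
\[
H_\Lambda(\sigma)=\Phi(\sigma)+F\sum_v\ip{\Lambda^\top\Xi_v}{s_{\sigma(v)}}=\Phi(\sigma)+F\sum_{i,j}\Lambda_{ij}Z_{ij}(\sigma).
\]
Let $\tau$ be a uniformly random maximizer of $H_\Lambda$; if $\Lambda$ is invertible, the maximizer is almost surely unique. By the symmetry between nodes, $\tau$ is uniformly distributed over all labelings. Put
\[
W(\Lambda)=\E H_\Lambda(\tau),\qquad M(\Lambda)=\E Z(\tau).
\]
The next two lemmas bound the effect of the perturbation from above and from below.

\begin{lemma}\label{lem:upper}
If $\|\Lambda\|\leq4$, then $W(0)\leq W(\Lambda)\leq W(0)+O(F^2\sqrt N)$.
\end{lemma}

\begin{proof}
The first inequality holds because the perturbation has mean zero at a maximizer of $\Phi$ chosen independently of $\Xi$. For the second, we simulate the perturbation using the edges of $m=\lceil CF^2\rceil$ nodes. Let $B=[m]$ and $U=V\setminus B$. Fix labels on $B$ so that each label $a$ is used $m_a$ times, where $m_a$ is $mn_a/N$ rounded up or down. Let $\mathcal L$ be the set of labelings that extend this choice. Denote by $\Phi^U$ and $H^U$ the sums of those terms of $\Phi$ and $H_\Lambda$ that involve only nodes of $U$.

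Both $\Phi(\tau)$ and $H_\Lambda(\tau)-\Phi(\tau)$ have expected absolute value $O(N^{3/2})$. By symmetry, the terms that involve $B$ account for an $O(m/N)$ fraction of the expectation of each. Hence $\E H^U(\tau)\geq W(\Lambda)-O(m\sqrt N)$.

The number of times $\tau$ uses label $a$ on $B$ has mean $mn_a/N$ and variance at most $m$. So some member of $\mathcal L$ differs from $\tau$ on $j$ nodes of $U$, where $\E j=O(\sqrt m)$. Changing $j$ labels changes $H^U$ by $O\big((\|J\|\sqrt N+F\|\Xi\|_2)\sqrt j\big)$. By the Cauchy--Schwarz inequality, this has expectation $O(Nm^{1/4})$, which is $O(m\sqrt N)$ because $m\geq N^{2/3}$. Therefore
\begin{equation}\label{eq:cavity}
W(\Lambda)\leq\E\max_{\sigma\in\mathcal L}\Big(\Phi^U(\sigma)+\sum_{v\in U}\ip{F\Lambda^\top\Xi_v}{s_{\sigma(v)}}\Big)+O(m\sqrt N).
\end{equation}

For $v\in U$, the vector $\zeta_v=\sum_{u\in B}J_{uv}s_{\sigma(u)}$ is the same for all $\sigma\in\mathcal L$. The terms of $\Phi$ inside $B$ are also the same on $\mathcal L$, and they have mean zero. Thus
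\begin{equation}\label{eq:cavity2}
W(0)\geq\E\max_{\sigma\in\mathcal L}\Big(\Phi^U(\sigma)+\sum_{v\in U}\ip{\zeta_v}{s_{\sigma(v)}}\Big).
\end{equation}
The vectors $\zeta_v$ are independent of each other and of $\Phi^U$. Each is a combination of $s_1,\dots,s_k$ with independent centered binomial coefficients. By (T4), replacing them with centered Gaussians of the same covariance changes the right side of \eqref{eq:cavity2} by $O(N)$. By \eqref{eq:spins}, if $C$ is large, this covariance satisfies
\[
p(1-p)\sum_\ell m_\ell s_\ell s_\ell^\top\succeq16F^2I\succeq F^2\Lambda^\top\Lambda .
\]
Each of these Gaussians is therefore distributed as $F\Lambda^\top\Xi_v$ plus an independent centered vector. By Jensen's inequality, the expectation in \eqref{eq:cavity} is at most $W(0)+O(N)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\|\Lambda-I\|\leq1/2$, then $|M(\Lambda)\lambda|=\Omega(F\sqrt N)$ for every unit vector $\lambda\in\R^d$.
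\end{lemma}

\begin{proof}
By \eqref{eq:spins}, the numbers $\ip{\lambda}{s_\ell}$ have mean $0$ and variance $1$ under the weights $\alpha_\ell$. So, among the at most $k+1$ numbers $\ip\lambda{s_a}$, two consecutive ones differ by at least $1/k$. Let $P$ be the set of labels above this gap. Both $P$ and its complement contain a type. For the nodes $i\in\{1,2\}$, define
\[
Y_i=\max_{\sigma:\,\sigma(i)\in P}H_\Lambda(\sigma)-\max_{\sigma:\,\sigma(i)\notin P}H_\Lambda(\sigma).
\]
Let $Y_i^\circ$ be the same quantity with both $\Xi_1$ and $\Xi_2$ replaced by zero. Let $\mathcal E$ be the event that $|\Xi_1|+|\Xi_2|$ is at most a constant, chosen so that $\Pr[\mathcal E]\geq1-\gamma^2/2$. Choose $C$ so that $|Y_i-Y_i^\circ|\leq CF$ whenever $\Xi_1,\Xi_2$ satisfy this bound.

\medskip\noindent
\underline{Step 1: near ties are not too rare.}
Let $\beta=\Pr[|Y_1^\circ|\leq2CF]=\Pr[|Y_2^\circ|\leq2CF]$. We claim that $\beta=\Omega(F/\sqrt N)$, and we may assume that $\beta<\gamma^2/8$. Since $\tau$ is uniform, $\Pr[Y_1>0>Y_2]\geq\gamma^2$. Hence, with probability at least $\gamma^2/4$, we have $Y_1^\circ>2CF$ and $Y_2^\circ<-2CF$. Let $\psi$ map each real number to the nearest point of $[-CF,CF]$, and let $f=\psi(Y_1^\circ)-\psi(Y_2^\circ)$. Then $\E|f|=\Omega(F)$.

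For $y\in\{\pm1\}^{V\setminus\{1,2\}}$, obtain $G^y$ from $G$ by exchanging the status of the pairs $\{1,j\}$ and $\{2,j\}$ whenever $y_j=-1$. Each $G^y$ is distributed as $G$. Fix $G$ and $\Xi$, and let $f(y)$ be the value of $f$ on $G^y$. The graph $G^{-y}$ is $G^y$ with nodes $1$ and $2$ transposed, so $f(-y)=-f(y)$ and $\E_yf=0$. Flipping one coordinate of $y$ changes $Y_1^\circ$ and $Y_2^\circ$ by $O(1)$. It therefore changes $f$ by $O(1)$, and it does not change $f$ if both $|Y_i^\circ|$ exceed $2CF$. Applying (T3) and averaging over $G$ and $\Xi$ gives $\E|f|=O(\beta\sqrt N)$, which proves the claim.

\medskip\noindent
\underline{Step 2: near ties create correlation.}
Let $e$ be the unit vector for which $\Lambda^\top e=c\lambda$ with $c>0$; then $c\geq1/2$. Let $\xi=\ip e{\Xi_1}$. Condition on $G$, on all $\Xi_v$ with $v\neq1$, and on $\Xi_1-\xi e$. Now $H_\Lambda(\sigma)$ is an affine function of the standard Gaussian $\xi$, with slope $cF\ip\lambda{s_{\sigma(1)}}$. Consequently, $\chi(\xi)=\ip\lambda{s_{\tau(1)}}$ is non-decreasing. With $\varphi$ the standard Gaussian density, integration by parts gives
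\[
\E_\xi[\xi\chi(\xi)]=\int\varphi\,d\chi\geq0 .
\]
Moreover, $Y_1$ increases with $\xi$ at rate at least $F/(2k)$. If $|Y_1|\leq3CF$ at $\xi=0$, then $Y_1$ changes sign in $[-6kC,6kC]$. At that point $\chi$ jumps by at least $1/k$, so the integral is $\Omega(1)$.

This condition holds whenever $|Y_1^\circ|\leq2CF$ and $\mathcal E$ occurs. These two events are independent, so the condition has probability at least $\beta/2$. By the symmetry between nodes,
\[
|M(\Lambda)\lambda|\geq\ip e{M(\Lambda)\lambda}=N\,\E[\xi\chi(\xi)]=\Omega(N\beta)=\Omega(F\sqrt N).\qedhere
\]
\end{proof}

We now turn these two bounds in expectation into a statement that holds w.o.p.

\begin{lemma}\label{lem:response}
There are deterministic matrices $\Lambda$ and $M$, with $\|M^{-1}\|=O(1/(F\sqrt N))$, such that w.o.p.\ the maximizer $\tau$ of $H_\Lambda$ satisfies
\[
\|Z(\tau)-M\|=O(F\sqrt N/t)\qquad\text{and}\qquad\Phi(\tau)\geq\max_\sigma\Phi(\sigma)-O(F^2\sqrt N).
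\]
\end{lemma}

\begin{proof}
The function $W$ is convex, so by Lemma~\ref{lem:upper} it is $O(F^2\sqrt N)$-Lipschitz on $\{\|\Lambda\|\leq3\}$. Let $E_{ij}$ be the matrix units, and let
\[
\omega_{ij}(\Lambda)=W(\Lambda+E_{ij}/t)+W(\Lambda-E_{ij}/t)-2W(\Lambda)\geq0 .
\]
Consider the cube of matrices whose entries are within $1/(2d)$ of those of $I$. When $\omega_{ij}$ is integrated over the entry $\Lambda_{ij}$, the integral telescopes. What remains are two integrals, over intervals of length $1/t$, of increments of $W$ over a distance $1/t$. So the average of $\omega_{ij}$ on the cube is $O(F^2\sqrt N/t^2)$. Fix a matrix $\Lambda$ in the cube with $\sum_{i,j}\omega_{ij}(\Lambda)=O(F^2\sqrt N/t^2)$, and let $M=M(\Lambda)$. Lemma~\ref{lem:lower} gives the bound on $M^{-1}$.

Write $H^*(\Lambda)=\max_\sigma H_\Lambda(\sigma)$. Evaluating $H_{\Lambda\pm E_{ij}/t}$ at $\tau$ yields
\[
H^*(\Lambda)-H^*(\Lambda-E_{ij}/t)\leq\frac Ft\,Z_{ij}(\tau)\leq H^*(\Lambda+E_{ij}/t)-H^*(\Lambda).
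\]
Taking expectations gives the same inequalities with $W$ in place of $H^*$ and $M_{ij}$ in place of $Z_{ij}(\tau)$. In particular, $\|M\|=O(F\sqrt N)$. Each of the three maxima changes by $O(1)$ when one edge changes, and is $O(F\sqrt N)$-Lipschitz in $\Xi$. Hence each is w.o.p.\ within $N\log N$ of its mean, and
\[
|Z_{ij}(\tau)-M_{ij}|\leq\frac tF\big(\omega_{ij}(\Lambda)+2N\log N\big)=O(F\sqrt N/t).
\]

Finally, let $\sigma^*$ be a maximizer of $\Phi$ chosen independently of $\Xi$. W.o.p.\ $\|Z(\sigma^*)\|\leq\sqrt N\log N$. Since $H_\Lambda(\tau)\geq H_\Lambda(\sigma^*)$, we obtain
\[
\Phi(\sigma^*)-\Phi(\tau)\leq O\big(F\|Z(\tau)\|+F\|Z(\sigma^*)\|\big)=O(F^2\sqrt N).\qedhere
\]
\end{proof}

\subsection{Approximate Local Optima}

We call a labeling $\sigma$ \emph{relaxed} if $\Phi(\sigma')\leq\Phi(\sigma)+K\dist(\sigma,\sigma')$ for every labeling $\sigma'$. We will show that a relaxed labeling has the required margin at all but $O(r)$ nodes.

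A \emph{cycle} is a sequence $a_1,\dots,a_\nu$ of $\nu\geq2$ distinct labels, with $a_{\nu+1}=a_1$. A \emph{rotation} along this cycle is a tuple of nodes $(v_1,\dots,v_\nu)$ with $\sigma(v_j)=a_j$. Performing it gives each $v_j$ the label $a_{j+1}$, which yields another labeling. The \emph{cost} of the rotation is $\sum_j\ip{s_{a_j}-s_{a_{j+1}}}{h_\sigma(v_j)}$.

\begin{lemma}\label{lem:rotations}
W.o.p., no relaxed labeling has $r$ pairwise disjoint rotations along the same cycle, each of cost at most $(k+1)K$.
\end{lemma}

\begin{proof}
Fix a cycle, and let $\delta_j=s_{a_{j+1}}-s_{a_j}$. For disjoint $\nu$-tuples of distinct nodes $T=(v_i)$ and $T'=(v_j')$, let
\[
Q(T,T')=\sum_{i,j}J_{v_iv_j'}\ip{\delta_i}{\delta_j}.
\]
For a set $S$ of disjoint tuples, let $Q(S)$ be the sum of $Q(T,T')$ over the unordered pairs in $S$. Performing a set $S$ of disjoint rotations changes $\Phi$ by
\begin{equation}\label{eq:rotate}
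Q(S)-\sum_{T\in S}\operatorname{cost}(T)+O(|S|).
\end{equation}
Within a fixed set of disjoint tuples, the variables $Q(T,T')$ are independent, centered and bounded, with variance $\Omega(1)$. By Hoeffding's inequality and a union bound over $N^{O(|S|)}$ choices, w.o.p.
\begin{equation}\label{eq:disc}
|Q(S)|\leq|S|^{3/2}\log N\qquad\text{for every set $S$ of disjoint tuples.}
\end{equation}

Now fix a list of $r$ disjoint tuples, and let $L=\lceil\log^8N\rceil$. Set aside $L$ blocks of $m=\lfloor r/(2L)\rfloor$ tuples each. For each block $S$ and each of the at least $r/2$ remaining tuples $T'$, consider the event
\[
\sum_{T\in S}Q(T,T')\geq c\sqrt m .
\]
These events are independent. If $c>0$ is a small constant, each has probability at least $1/3$ by the Berry--Esseen theorem. So at least a quarter of them occur, except with probability $e^{-\Omega(Lr)}$. There are $N^{O(r)}$ lists. Hence, w.o.p., every list has a block $S$ and a set $S'$ of at least $r/8$ remaining tuples for which the event occurs.

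Form $S^*$ by taking all of $S$, and each tuple of $S'$ independently with probability $L^{-3/4}$. By \eqref{eq:disc}, the expectation of $Q(S^*)$ over this choice is at least
\[
L^{-3/4}\,\frac r8\,c\sqrt m-m^{3/2}\log N-L^{-3/2}r^{3/2}\log N=\Omega\Big(\frac{r^{3/2}}{\log^{10}N}\Big)=\Omega\Big(\frac{rK\sqrt t}{\log^{10}N}\Big).
\]
Suppose that the list consists of rotations of $\sigma$ of cost at most $(k+1)K$. Then, by \eqref{eq:rotate}, performing some subset of them increases $\Phi$ by more than $(k+1)rK$. At most $(k+1)r$ labels change, so $\sigma$ is not relaxed.
\end{proof}

A \emph{correction} is a map $z:V\to\mathbb Z^d$ that is nonzero on at most $(k+1)^2r$ nodes and satisfies $|z(v)|\leq C_1K$ for all $v$. The constant $C_1$ is determined by the next proof.

\begin{lemma}\label{lem:prices}
W.o.p., every relaxed labeling $\sigma$ has a correction $z$ such that $h_\sigma+z$ supports $\sigma$ with margin $\gamma K/3$.
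\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:rotations}. For labels $a\neq b$, list the numbers $\ip{s_a-s_b}{h_\sigma(v)}$ over the nodes $v$ with label $a$. Let $m_{ab}$ be the smallest, and let $m'_{ab}$ be the $r$-th smallest, with $m'_{ab}=\infty$ if $n_a<r$. Along any cycle of length $\nu$, the sum of the $m_{ab}$ is at least $-2\nu K$, by \eqref{eq:rotate} for a single rotation. The sum of the $m'_{ab}$ is at least $\nu K$, since otherwise there would be $r$ disjoint rotations of cost at most $\nu K$.

In the complete directed graph on the labels, give the arc $(a,b)$ the length
\[
c_{ab}=\min\{m'_{ab}-K,\ m_{ab}+3(k+1)K\}\geq m_{ab}-K .
\]
No cycle has negative length. Indeed, if the first term attains the minimum on every arc of the cycle, this follows from the bound on the $m'_{ab}$. Otherwise the length is at least $-3\nu K+3(k+1)K\geq0$. The distances $\mu_a$ to a fixed label are thus well defined, and they satisfy $\mu_a-\mu_b\leq c_{ab}$.

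With these prices and $h=h_\sigma$, inequality \eqref{eq:margin} holds at every node with $\kappa=-3(k+1)K$. It holds with $\kappa=K$ at all but at most $(k+1)^2r$ nodes, which we call \emph{exceptional}. We set $z=0$ on the other nodes.

\medskip\noindent
\underline{Occupied nodes.}
By \eqref{eq:spins}, $\ip{s_\ell-s_b}{s_\ell}\geq\gamma$ for every type $\ell$ and label $b\neq\ell$. At an exceptional node of type $\ell$, we set $z(v)=CKs_\ell$. Every occupied node now has margin $K$.

\medskip\noindent
\underline{Empty nodes, if there are any.}
Let $\bar\mu=\sum_\ell\alpha_\ell\mu_\ell$. By \eqref{eq:spins}, the weighted average of $\ip{s_\ell}h-\mu_\ell$ over the types is $-\bar\mu$ for every $h\in\R^d$. At a node $v$ of type $\ell$, the margin over the other types therefore gives
\[
\ip{s_\ell}{h_\sigma(v)+z(v)}-\mu_\ell\geq-\bar\mu+(1-\alpha_\ell)K\geq-\bar\mu+\gamma K .
\]
Replace $\mu_0$ by $\min\{\mu_0,\bar\mu-\gamma K/2\}$. The occupied nodes keep margin at least $\gamma K/2$, and the margins of the empty nodes do not decrease.

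At an exceptional empty node $v$, let $y_\ell=\mu_\ell-\mu_0-\ip{s_\ell}{h_\sigma(v)}$ be the margin over type $\ell$. Then $y_\ell\geq-3(k+1)K$ and $\sum_\ell\alpha_\ell y_\ell=\bar\mu-\mu_0\geq\gamma K/2$. Raise every $y_\ell$ below $\gamma K/2$ to that value, and lower the others, without going below $\gamma K/2$, so as to restore the weighted average. Each coordinate changes by $O(K)$. By \eqref{eq:spins}, the map $z\mapsto(\ip{s_\ell}z)_\ell$ is a bijection onto the vectors of weighted average zero, and $|z|^2=\sum_\ell\alpha_\ell\ip{s_\ell}z^2$. So this change is realized by a vector $z(v)$ of length $O(K)$.

\medskip
Rounding $z$ to integer vectors costs $O(1)$ in each margin, and the lemma follows.
\end{proof}

\subsection{Resampling Edges}

Fix $\Lambda$ and $M$ as in Lemma~\ref{lem:response}, and let $\Delta=CF^2\sqrt N$ be the bound on the loss of potential in that lemma. We call a labeling $\sigma$ \emph{good for a correction $z$} if
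\begin{itemize}
\item[(i)] $h_\sigma+z$ supports $\sigma$ with margin $\gamma K/3$;
\item[(ii)] $|x(v|\sigma)-pn|\leq N/t^{22}$ for every node $v$;
\item[(iii)] $\Phi(\sigma)\geq\max_{\sigma'}\Phi(\sigma')-\Delta$.
\end{itemize}
This notion depends on the graph, but not on $\Xi$. The next lemma shows that the correction can be chosen before $\Xi$ is revealed.

\begin{lemma}\label{lem:class}
W.o.p.\ over $G$, there are a correction $z$ and a family $\calC$ of labelings, both determined by $G$, with the following properties. All members of $\calC$ are good for $z$, they agree on the support of $z$, and w.o.p.\ over $\Xi$,
\[
\min_{\sigma\in\calC}\|Z(\sigma)-M\|=o(F\sqrt N).
\]
\end{lemma}

\begin{proof}
Let $\tau$ maximize $H_\Lambda$, and let $\sigma$ maximize $\Phi(\cdot)-K\dist(\cdot,\tau)$. By the triangle inequality, $\sigma$ is relaxed. Since $\Phi(\sigma)-K\dist(\sigma,\tau)\geq\Phi(\tau)$, Lemma~\ref{lem:response} shows that w.o.p.\ $\sigma,\tau\in\calN_0(\Delta)$ and $\dist(\sigma,\tau)\leq\Delta/K$. By Lemma~\ref{lem:adapt}(b), passing from $\tau$ to $\sigma$ changes $Z$ and every $x(v)$ by
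\[
O\big(\Delta^{5/6}K^{-1/2}\log N\big)=O\big(Nt^{-137/6}\log N\big)=o(N/t^{22}).
\]
Next, condition on $\Xi$, and apply Lemma~\ref{lem:adapt}(a) to $\calN_\Psi(N)$ with $\Psi=H_\Lambda-\Phi$. This gives, w.o.p.,
\[
|x(v|\tau)-pn|=O(N^{5/6}\log N)=o(N/t^{22})\qquad\text{for all }v.
\]
Together with Lemma~\ref{lem:prices}, these estimates show that w.o.p.\ $\sigma$ is good for some correction and $\|Z(\sigma)-M\|=O(N/t^{21})$. Hence, w.o.p.\ over $G$, this event has conditional probability at least $1/2$. Fix such a graph $G$.

For each correction $z$ and each choice of labels on its support, consider the family of labelings that are good for $z$ and carry these labels. There are $e^{O(r\log N)}$ such families. For one of them, say $\calC$, the function
\[
f(\Xi)=\min_{\sigma\in\calC}\|Z(\sigma)-M\|
\]
is therefore $O(N/t^{21})$ with probability at least $e^{-O(r\log N)}$. This function is $O(\sqrt N)$-Lipschitz. The lower tail of Gaussian concentration then forces
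\[
\E f=O\big(N/t^{21}+\sqrt{Nr\log N}\big)=O\big(Nt^{-41/2}\sqrt{\log N}\big).
\]
By the upper tail, $f$ satisfies a bound of the same order w.o.p. This is $o(F\sqrt N)$, since $F\sqrt N=N/t^{20}$.
\end{proof}

It remains to realize the correction with actual edges. Let $\varepsilon=K^2/(N\log^6N)$, and let $R$ be a random set that contains each pair of nodes independently with probability $\varepsilon$. Obtain $G'$ from $G$ by resampling the pairs in $R$ independently, with edge probability $p$. Then $G'\sim\GG(N,p)$. We mark quantities computed in $G'$ with a prime.

\begin{lemma}\label{lem:resample}
W.o.p., there is a labeling $\sigma$ that satisfies {\normalfont(iii)} in $G$, such that $h'_\sigma$ supports $\sigma$ with margin $\gamma K/4$ and $|x'(v|\sigma)-pn|\leq2N/t^{22}$ for all $v$.
\end{lemma}

\begin{proof}
Fix $G$, $z$ and $\calC$ as in Lemma~\ref{lem:class}, and let $A$ be the support of $z$. The statement concerns only $G$ and $G'$, so we are free to couple $G'$ with $\Xi$. Sample $\Xi$ and $R$ independently, and let $\sigma\in\calC$ minimize $\|Z(\sigma)-M\|$, with ties broken in a fixed order. Thus $\sigma$ is a function of $\Xi$.

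Let $\theta$ be the number that a standard Gaussian exceeds with probability $p$, and recall that $\varphi$ is the standard Gaussian density. For $u\in A$, define
\[
w_u=\frac{(M^\top)^{-1}z(u)}{\varepsilon\varphi(\theta)},\qquad\text{so that}\qquad
|w_u|=O\Big(\frac K{\varepsilon F\sqrt N}\Big)=O\Big(\frac{t^{41}\log^6N}{\sqrt N}\Big)\leq N^{-1/4}.
\]
For $v\notin A$, let $R_v=\{u\in A:uv\in R\}$, and let $B_v$ be the matrix with rows $w_u^\top$ for $u\in R_v$. Since $\varepsilon r\geq\sqrt N$, w.o.p.\ $|R_v|=O(\varepsilon r)$ for all such $v$. In that case
\begin{equation}\label{eq:budget}
\|B_v\|^2\leq\sum_{u\in R_v}|w_u|^2=O\Big(\frac{rK^2}{\varepsilon F^2N}\Big)=O\Big(\frac{\log^6N}t\Big)<1 .
\end{equation}

\medskip\noindent
\underline{The coupling.}
For each $v\notin A$ with $\|B_v\|<1$, put
\[
(g_{uv})_{u\in R_v}=B_v\Xi_v+(I-B_vB_v^\top)^{1/2}\,\Gamma_v ,
\]
where the $\Gamma_v$ are new independent standard Gaussian vectors. For every other unordered pair, let $g_{uv}$ be a new independent standard Gaussian. A pair $uv\in R$ is an edge of $G'$ if and only if $g_{uv}>\theta$. Given $R$, the variables $g_{uv}$ are independent standard Gaussians, so $G'$ has the correct distribution.

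\medskip\noindent
\underline{The new fields.}
For every node $u$,
\begin{equation}\label{eq:newfield}
h'_\sigma(u)=h_\sigma(u)-\sum_{v:\,uv\in R}J_{uv}s_{\sigma(v)}+\sum_{v:\,uv\in R}\big(\mathbf 1[g_{uv}>\theta]-p\big)s_{\sigma(v)} .
\end{equation}
We repeatedly use the following consequence of Bernstein's inequality: a sum of independent bounded vectors with total variance $O(\varepsilon N)$ is w.o.p.\ within $\sqrt{\varepsilon N}\log N=o(K)$ of its mean. Applied conditionally on $\Xi$, it shows that the first sum in \eqref{eq:newfield} is $\varepsilon h_\sigma(u)+o(K)$. We split the second sum into three kinds of terms.
\begin{itemize}
\item \emph{Both or neither of $u,v$ lie in $A$.} Given $\Xi$, these terms are independent and centered. They contribute $o(K)$.

\item \emph{$u\notin A$ and $v\in A$.} The labels on $A$ are the same throughout $\calC$, so they do not depend on $\Xi$. Without conditioning on $\Xi$, these terms are independent and centered. They also contribute $o(K)$.

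\item \emph{$u\in A$ and $v\notin A$.} W.o.p., \eqref{eq:budget} holds, all degrees in $R$ are at most $2\varepsilon N$, and all $|\Xi_v|$ are at most $\log N$. Condition on such $\Xi$ and $R$. For fixed $u$, the variables $g_{uv}$ with $uv\in R$ are then independent Gaussians with means $\ip{w_u}{\Xi_v}$ and variance $1-|w_u|^2$. By Taylor's theorem,
\[
\Pr[g_{uv}>\theta\mid\Xi,R]-p=\varphi(\theta)\ip{w_u}{\Xi_v}+O(|w_u|^2\log^2N).
\]
The error terms add up to $O(\varepsilon N|w_u|^2\log^2N)=O(t^{40}\log^8N)=o(K)$. So the contribution is, w.o.p.,
\[
\varphi(\theta)\sum_{v\notin A:\,uv\in R}\ip{w_u}{\Xi_v}s_{\sigma(v)}+o(K).
\]
Conditionally on $\Xi$ alone, the main term is w.o.p.\ within $o(K)$ of its mean over $R$, which is $\varepsilon\varphi(\theta)\sum_{v\notin A}\ip{w_u}{\Xi_v}s_{\sigma(v)}$. Including the nodes of $A$ changes this mean by $O(\varepsilon r|w_u|\log N)=O(Kt^{-21}\log N)=o(K)$. Hence the contribution is
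\[
\varepsilon\varphi(\theta)Z(\sigma)^\top w_u+o(K)=Z(\sigma)^\top(M^\top)^{-1}z(u)+o(K)=z(u)+o(K),
\]
where the last step uses Lemma~\ref{lem:class} and $\|M^{-1}\|=O(1/(F\sqrt N))$.
\end{itemize}
Since $z$ vanishes outside $A$ and $\varepsilon|z(u)|=o(K)$, we conclude that w.o.p.
\[
h'_\sigma(u)=(1-\varepsilon)\big(h_\sigma(u)+z(u)\big)+o(K)\qquad\text{for every node }u.
\]
After multiplying the prices in (i) by $1-\varepsilon$, we see that $h'_\sigma$ supports $\sigma$ with margin $\gamma K/4$. Finally, $|x'(v|\sigma)-x(v|\sigma)|\leq2\varepsilon N\leq N/t^{22}$, so (ii) gives the bound on $x'$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\min\{1/200,\delta/22\}$, so that $N^{1/2-\delta}=o(K)$. Fix $n_1,\dots,n_k$. By Lemma~\ref{lem:resample}, (T1) and Lemma~\ref{lem:margin}, w.o.p.\ the game on $G'$ has the required equilibrium. The graph $G'$ is distributed as $\GG(N,p)$, and all our estimates are uniform in $n_1,\dots,n_k$. Since $k\leq1/\gamma$, there are only $N^{O(1)}$ choices of these numbers, and a union bound completes the proof.
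\end{proof}

A non-decreasing transformation of the utilities creates no new strictly improving deviation. Theorem~\ref{thm:main} therefore also holds when the utilities are capped at a tolerance threshold, as in Schelling's model.

\section{Balanced Games}\label{sec:balanced}

In balanced games the potential is close to an affine function of the social welfare. As the proof below shows, all assignments then have social welfare $n/k+O(\sqrt N)$. The loss of our equilibrium is polynomially smaller than $\sqrt N$.

\begin{theorem}\label{thm:pos}
Fix $p\in(0,1)$ and $\gamma>0$. With probability $1-N^{-\omega(1)}$, every balanced modified Schelling game on $\GG(N,p)$ with $k\geq2$ types and at least $\gamma N$ agents per type has an $N^{0.39}$-strong equilibrium with social welfare at least $\opt-N^{2/5}$. In particular, its price of stability is $1+O(N^{-3/5})$.
\end{theorem}

\begin{proof}
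Suppose that $\|J\|=O(\sqrt N)$, and consider any labeling $\sigma$. For a node $v$ of type $\ell$, let $y(v)=kx_\ell(v)-x(v)-1$. The agent at $v$ has utility $\frac1k\big(1+\frac{y(v)}{1+x(v)}\big)$. By \eqref{eq:field}, $y(v)=\ip{s_\ell}{h_\sigma(v)}+O(1)$. Summing over the occupied nodes and using the bound on $\|J\|$, we get
\[
\sum_vy(v)=2\Phi(\sigma)+O(N),\qquad\sum_vy(v)^2=O(N^2),\qquad\sum_v(1+x(v)-pn)^2=O(N^2).
\]
Now replace each denominator $1+x(v)$ by $pn$. Only $O(1)$ nodes have $1+x(v)<pn/2$, and each causes an error of $O(1)$. Every other node causes an error of $O(|y(v)|\,|1+x(v)-pn|/N^2)$, and these errors sum to $O(1)$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:welfare}
\SW(\sigma)=\frac nk+\frac{2\Phi(\sigma)}{kpn}+O(1)=\frac nk+O(\sqrt N).
\end{equation}

Take $\eta=1/200$, so that $K=N^{0.395}$, and let $\sigma$ be the labeling of Lemma~\ref{lem:resample}. By Lemma~\ref{lem:margin}, it is w.o.p.\ an $N^{0.39}$-strong equilibrium on $G'$. For each fixed labeling, $\Phi'-\Phi$ is a sum of independent, centered and bounded terms of total variance $O(\varepsilon N^2)=o(K^2N)$. By Bernstein's inequality and a union bound over the at most $(k+1)^N$ labelings, w.o.p.\ $|\Phi'-\Phi|\leq KN$ everywhere. Together with (iii) and $\Delta=O(KN)$, this shows that $\Phi'(\sigma)$ is within $O(KN)$ of the maximum of $\Phi'$.

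Applying \eqref{eq:welfare} to $G'$ gives $\SW(\sigma)\geq\opt-O(K)\geq\opt-N^{2/5}$ and $\opt=\Omega(N)$. A union bound over $k$ and $n$ completes the proof.
\end{proof}

\section{Conclusion and Possible Extensions}\label{sec:future}

We showed that, when every type occupies a constant fraction of the nodes, the topologies on which some Schelling game lacks an equilibrium form a superpolynomially small fraction of all graphs. Our argument does not decide the question of Kanellopoulos et al.\ for every graph. It also does not cover sparse random graphs or types with $o(N)$ agents. Random regular graphs of constant degree would be a natural next case, since their small neighborhoods are closer to Schelling's setting.

The proof gives no efficient algorithm. Huang and Sellke \cite{HS25} showed that low-degree polynomial algorithms cannot find states of the Sherrington--Kirkpatrick model whose margin is of order $\sqrt N$ in our normalization. An equilibrium needs far less than such a margin. It would be interesting to know whether one can be found in polynomial time on $\GG(N,p)$, and in particular whether improving moves reach one.

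\end{document}
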